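\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\lbar}{\overline}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Degenerate Mean-Variance Type Controls with a Positive Definite
Terminal Weight: Fast-Switching Limits and Obstructions to Reduction
of Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear-quadratic control problems, including the
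Lagrangian form of vector mean-variance problems, modulated by an
observed two-time-scale Markov chain with $m$ states. The coefficients
are time invariant, the running weight is nonnegative, and the terminal
weight is positive definite. No non-degeneracy is imposed, so the
running weight and the diffusion may vanish in any direction. For every
positive horizon, we prove that the optimal cost converges at a power
rate as the switching becomes fast, and that a regularized feedback is
nearly optimal. The limit is generated by a finite autonomous system of
differential equations with a semialgebraic right-hand side. In contrast
to the non-degenerate theory, this system need not be small. It has
$O(m)$ equations when the state dimension is fixed, and there are
four-dimensional problems with a single fast cluster for which every
such system has at least $(m-1)/2$ equations. For fixed state and
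control dimensions the exponent in the rate is at least
$2^{-{\rm poly}(m)}$. In a three-dimensional example it is at most
$2^{(3-m)/2}$.

\medskip
\noindent{\bf Key Words.} mean-variance control, singular
linear-quadratic control, two-time-scale model, Riccati inequality,
semialgebraic set, reduction of complexity.
\end{abstract}

\section{Introduction}

A vehicle platoon operates in an environment with many discrete modes.
Links fail and recover, and the set of vehicles that can be commanded
changes with them. If the modes form a Markov chain with $m$ states, an
optimal design requires $m$ coupled Riccati equations. The usual remedy
goes back to Simon and Ando \cite{SA}. One groups the modes into $l$
clusters within which transitions occur at rates of order $1/\e$, and
lets $\e\to0$. Two things are then expected: the optimal cost has a
limit, and the size of the limit system is governed by $l$ and not by
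$m$.

Both expectations have been confirmed for many linear-quadratic (LQ)
problems. Zhang and Yin \cite{ZhangY} treated positive definite control
weights. Indefinite weights were admitted by Yin and Yong \cite{YY}, who
used weak convergence, and by Liu, Yin, and Zhou \cite{LYZ}, who proved
convergence of the Riccati equations. The mean-variance problem of
Markowitz \cite{Mark}, in the continuous-time form of
\cite{ZhouL,ZhouY}, has no running cost at all. Yang, Yin, Wang, and
Zhang \cite{YYWZ1,YYWZ2} proposed it as a framework for platoon control.
They obtained an $l$-state limit system for a scalar total flow with
uniformly non-degenerate volatility.

The Riccati equations in this literature require every control direction
to have a price, either through its weight or through the noise that it
creates. This can easily fail when a mean-variance criterion is applied
to the vector of gaps and speeds of a platoon. One noise-free actuator
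is enough. The controller can then move the state as fast as the chain
switches, and without a running cost it can also make very large
excursions. Averaging arguments that freeze the state on the fast scale
no longer apply.

This paper decides both expectations without any non-degeneracy. We
consider all time-invariant problems with an $n$-dimensional state, an
observed chain, a nonnegative running weight, and a positive definite
terminal weight. The first expectation is always true, and the second is
false.
\begin{enumerate}
\item For every positive horizon, the optimal cost converges with an
error $O(\e^a)$ for some $a>0$, and the limit depends on the initial
mode only through its cluster. A regularized feedback is nearly optimal
with the same error (Theorem \ref{thm:main}). Convergence also holds
with transient states and with any finite number of time scales (Remark
\ref{rem:gen}).
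\item The limit is generated by $mn(n+1)/2$ autonomous scalar
differential equations that do not contain $\e$ and have a semialgebraic
right-hand side (Theorem \ref{thm:sys}). The linear growth in $m$ cannot
be avoided. With $n=4$ and $l=1$, at least $(m-1)/2$ such equations may
be needed (Theorem \ref{thm:size}).
\item For fixed state and control dimensions one can take
$a\ge2^{-{\rm poly}(m)}$. With $n=3$ and $l=1$, one may be forced to
take $a\le 2^{(3-m)/2}$ (Theorem \ref{thm:rate}).
\end{enumerate}

Singular LQ problems have long been studied through regularization. See
\cite{JO} for deterministic cheap control, \cite{WLX} for regime
switching with a fixed generator, and \cite{ZYM} for recent work on
degenerate stochastic problems. We know of no published fast-switching
limit theorem that allows arbitrary degeneracy.

Several of our tools come from elsewhere. Riccati differential
inequalities are used in \cite{AMZ}. Lemma \ref{lem:basic} contains an
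infinitesimal form of the non-expansiveness of Riccati flows in
Thompson's metric \cite{GQ}. Semialgebraic arguments for limit values
originate with Bewley and Kohlberg \cite{BK}; see also \cite{BGV}. The
resolvent argument in Theorem \ref{thm:sys} is modeled on \cite{CL}, and
the repeated square roots in Theorem \ref{thm:rate} are familiar from
error bounds for matrix inequalities \cite{Sturm}. A finite-horizon cost
is in general not semialgebraic in $\e$, so these tools do not give
convergence directly. The main new estimate is Lemma \ref{lem:speed}. It
bounds the relative speed of the Riccati flow uniformly in $\e$, even in
directions where the solution is as small as a high power of $\e$.

The remaining sections are organized as follows. Section \ref{sec:form}
states the problem. Section \ref{sec:reg} introduces the regularized
Riccati equations. Section \ref{sec:conv} proves convergence and derives
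the limit system. Section \ref{sec:ex} gives the two lower bounds, and
Section \ref{sec:fur} closes with some remarks.

\section{Problem Formulation}\label{sec:form}

Let $\al(\cdot)=\al^\e(\cdot)$ be a Markov chain on $\{1,\ldots,m\}$
with generator
\begin{equation}\label{gen}
Q^\e=(q^\e_{ij})=\frac{\wdt Q}{\e}+\wdh Q,\qquad
\wdt Q={\rm diag}(\wdt Q^1,\ldots,\wdt Q^l),\qquad 0<\e<1.
\end{equation}
Here $\wdh Q$ is a generator and each $\wdt Q^k$ is an irreducible
generator, whose states form the $k$th cluster. Let $w_1,\ldots,w_d$ be
independent standard Brownian motions, independent of the chain. The
state $x\in\rr^n$ and the control $u\in\rr^{d_1}$ satisfy
\begin{equation}\label{dyn}
dx=(A_\al x+B_\al u)\,ds+\sum_{\nu=1}^d(C_{\al\nu}x+D_{\al\nu}u)\,dw_\nu .
\end{equation}
A control is admissible if it is square integrable and progressively
measurable with respect to the filtration of $(\al,w)$.

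A prime denotes transposition, and $S[y]=y'Sy$ for a symmetric matrix
$S$. Let $W_i[x,u]$ be nonnegative quadratic forms on $\rr^{n+d_1}$, and
let $G>0$. For a horizon $t$ and initial data $x(0)=x$, $\al(0)=i$, the
cost is
\begin{equation}\label{cost}
J^\e(t,x,i,u)=E\Big\{\int_0^tW_{\al(s)}[x(s),u(s)]\,ds+G[x(t)]\Big\}.
\end{equation}
All matrices are constant, and nothing else is assumed. After a linear
change of coordinates we may and do take $G=I$. The infimum of
\eqref{cost} is a quadratic form in $x$, as Section \ref{sec:reg} shows.
We denote it by $P^\e_i(t)[x]$.

The vector mean-variance problem is to minimize $E|x(t)-z|^2$ subject to
$Ex(t)=z$. A Lagrange multiplier leads to the minimization of
$E|x(t)-\zeta|^2$ for $\zeta\in\rr^n$. Regard $\zeta$ as $n$ further
constant coordinates and add the constant $|\zeta|^2$ to the cost. The
result is \eqref{cost} with $W=0$ and a positive definite terminal
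weight.

Conversely, a running cost can always be removed. Write
$W_i=\sum_\nu\ell_{i\nu}^2$ with linear forms $\ell_{i\nu}(x,u)$, and
add a coordinate $dx_*=\sum_\nu\ell_{\al\nu}\,d\wdt w_\nu$ driven by new
Brownian motions. Then $Ex_*(t)^2=x_*(0)^2+E\int_0^tW_\al\,ds$. Thus the
examples of Section \ref{sec:ex} become pure terminal-cost problems in
one more dimension.

Let $\Sy$ be the space of $m$-tuples of symmetric $n\times n$ matrices.
We view its elements as block-diagonal matrices of order $mn$, with the
usual order and the Frobenius norm $|\cdot|$. A set is semialgebraic if
it is a finite Boolean combination of polynomial inequalities. A map is
semialgebraic if its graph is. We use the following facts from
\cite{BPR}. Sets defined from semialgebraic sets by first-order formulas
are semialgebraic. Semialgebraic families of nonempty sets have
semialgebraic selections. A semialgebraic function is $C^1$ on each
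piece of a finite partition into semialgebraic $C^1$ manifolds. In one
variable it has one-sided limits in $[-\infty,\infty]$.

Throughout, $K$ is a generic constant. It may depend on the data and on
a bound $T$ for the horizon, but not on $\e$, $t$, or the parameters
$\eta$ and $\la$ below.

\section{Regularization and Optimal Controls}\label{sec:reg}

For $P\in\Sy$, put
\[
\Hc^\e_i(P)[x,u]=2x'P_i(A_ix+B_iu)+\sum_\nu P_i[C_{i\nu}x+D_{i\nu}u]
+\sum_jq^\e_{ij}P_j[x]+W_i[x,u].
\]
Let $\theta=(\e,\eta)\in(0,1)^2$, and add $\eta(|x|^2+|u|^2)$ to the
running cost. For $P\ge0$, define $F^\theta(P)\in\Sy$ by
\begin{equation}\label{F}
F^\theta_i(P)[x]=\min_u\big\{\Hc^\e_i(P)[x,u]+\eta(|x|^2+|u|^2)\big\}.
\end{equation}
The regularized problem has positive definite weights, so the standard
theory applies; see, e.g., \cite{ZLX}. Its value $P^\theta(t)$ is the
unique solution of
\begin{equation}\label{ric}
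\dot P^\theta=F^\theta(P^\theta),\qquad P^\theta(0)=I,
\end{equation}
which is nonnegative and exists for all $t\ge0$. For the horizon $t$,
the optimal feedback $u^\theta$ at time $s$ is the minimizer in
\eqref{F} with $P=P^\theta(t-s)$. Every admissible control has
$E\int_0^t(|x|^2+|u|^2)\,ds<\infty$. Hence
$P^{(\e,\eta)}(t)\downarrow P^\e(t)$ as $\eta\downarrow0$, and we write
$P^{(\e,0)}=P^\e$.

The map $F^\theta(P)$ is semialgebraic in $(\theta,P)$, and it is smooth
and concave in $P$. Since $F^\theta(0)\ge0$,
\begin{equation}\label{scale}
F^\theta(\gamma P)\ge\gamma F^\theta(P),\qquad0\le\gamma\le1.
\end{equation}
Moreover,
\begin{equation}\label{contact}
0\le P\le S\ \hbox{ and }\ P_i[x]=S_i[x]\quad\hbox{imply}\quad
F^\theta_i(P)[x]\le F^\theta_i(S)[x].
\end{equation}
Indeed, $P_ix=S_ix$ in this case. The drift terms and the terms with
$q^\e_{ii}$ therefore agree, and the other terms are monotone.

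\begin{lem}\label{lem:ver}
Let $\eta\ge0$. Suppose that $P(\cdot)$ is Lipschitz, $P(0)\le I$, and
$\dot P_i[x]\le\Hc^\e_i(P)[x,u]+\eta(|x|^2+|u|^2)$ for almost all times
and all $i,x,u$. Then $P(t)\le P^{(\e,\eta)}(t)$.
\end{lem}

\para{Proof.} Apply It\^o's formula to $P_{\al(s)}(t-s)[x(s)]$ under an
arbitrary admissible control, and take expectations. \qed

\medskip
Define the relative decay rate of the solution of \eqref{ric} by
\[
\omega^\theta(t)=\min\{\la\ge0:\dot P^\theta(t)+\la P^\theta(t)\ge0\}.
\]

\begin{lem}\label{lem:basic}
There are $c_0\in(0,1]$ and $\kappa>0$, independent of $\theta$, such
that
\[
F^\theta(c_0\eta I)\ge0,\qquad
c_0\eta I\le P^\theta(t)\le e^{\kappa t}I,\qquad
\dot P^\theta\le\kappa P^\theta .
\]
The function $\omega^\theta$ is finite and nonincreasing.
\end{lem}

\para{Proof.} The rows of $Q^\e$ sum to zero, so $\Hc^\e(\gamma I)$ does
not depend on $\e$. This gives $F^\theta(c_0\eta I)\ge0$ for small
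$c_0$, and then $P^\theta\ge c_0\eta I$ by Lemma \ref{lem:ver}. Taking
$u=0$ gives $F^\theta(I)\le\kappa I$.

Write $P=P^\theta$, and let $\mathcal A(t)$ be the derivative of
$F^\theta$ at $P(t)$. It is the part of $\Hc^\e$ that is linear in $P$,
evaluated at the optimal feedback. Thus $\ddot P=\mathcal A\dot P$ and
$\dot P\ge\mathcal AP$. If $\dot Z\ge\mathcal AZ$ and $Z(s)\ge0$, then
$Z(t)\ge0$ for $t\ge s$, by It\^o's formula along the optimal closed
loop. Apply this to $Z=\kappa P-\dot P$ with $s=0$, and to
$Z=\omega^\theta(s)P+\dot P$ with any $s$. \qed

\section{Convergence Results}\label{sec:conv}

\begin{thm}\label{thm:main}
Consider \eqref{gen}--\eqref{cost} with constant coefficients,
$W_i\ge0$, and $G>0$. There are $a>0$, an integer $M$, and a continuous
function $\lbar P:(0,\infty)\to\Sy$ such that the following assertions
hold for every $T$, all sufficiently small $\e$, and all $0<t\le T$.
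\begin{itemize}
\item[{\rm(a)}] $|P^\e(t)-\lbar P(t)|\le K\e^at^{-2}$.
\item[{\rm(b)}] The feedback $u^\theta$ with $\theta=(\e,\e^M)$ is
nearly optimal:
\[
0\le J^\e(t,x,i,u^\theta)-P^\e_i(t)[x]\le K\e^at^{-2}|x|^2.
\]
\item[{\rm(c)}] $\lbar P_i(t)$ depends on $i$ only through its cluster.
\item[{\rm(d)}] The numbers $\log(1/a)$ and $\log M$ are bounded by a
universal polynomial in $m$, $n$, and $d_1$.
\end{itemize}
\end{thm}

\para{Proof.} The proof has five steps. We first choose coordinates that
depend on $\theta$ and on the mode. In these coordinates the Riccati
inequality converges and the Riccati flow has bounded speed. We then
carry solutions of the inequality from one value of $\theta$ to another.

\medskip
Step (i): Choice of coordinates. For $\la_0\ge3$ and an integer $M$, let
\[
\Omega(\la_0,M)=\{(\la,\e,\eta):\ \la\ge\la_0,\ 0<\e\le\la^{-M},\
0<\eta\le\e^M\}.
\]
This set is connected, and it shrinks as $\la_0$ or $M$ increases. We
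write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{lem}\label{lem:tame}
Let $f\ge0$ be a semialgebraic function on $[1,\infty)\times(0,1)^2$
whose graph is described by polynomials of degree at most $\Delta$,
where $\Delta\ge2$. There are $\la_0$ and $M\le\Delta^{O(1)}$ such that,
on $\Omega(\la_0,M)$, either $f\equiv0$ or
$f\asymp\la^{q}\e^{p}\eta^{r}$. The exponents are rational, with
numerators and denominators bounded by $\Delta$ in absolute value.
\end{lem}

\para{Proof.} Suppose that $M>k$. Of two distinct monomials in
$(\la,\e,\eta)$ of degree at most $k$, one is at most $1/\la$ times the
other throughout $\Omega=\Omega(\la_0,M)$. Hence, for large $\la_0$, a
given nonzero polynomial of degree at most $k$ has constant sign on
$\Omega$, and its absolute value is comparable to one monomial.

Add the last coordinate to the polynomials that describe the graph. By
cylindrical decomposition \cite[Chapter 5]{BPR}, there are finitely many
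polynomials in $(\la,\e,\eta)$, of degree $O(\Delta^2)$, with the
following property. Over any connected semialgebraic set on which they
have constant signs, the roots of the describing polynomials form
finitely many continuous sections, and the describing polynomials have
constant signs on each section and on each band between sections. The
first paragraph shows that $\Omega$ is such a set for a suitable
$M=O(\Delta^2)$ and large $\la_0$. So $f$ is continuous on $\Omega$, has
constant sign there, and satisfies a nontrivial polynomial equation
$\sum_ja_j(\la,\e,\eta)f^j=0$ of degree at most $\Delta$.

Suppose that $f>0$. At each point the two largest terms of this equation
are comparable in absolute value. Thus $f$ is comparable there to one of
the finitely many functions $|a_i/a_j|^{1/(j-i)}$, and hence to a
monomial with exponents of the stated form. For a suitable
$M\le\Delta^{O(1)}$, two distinct monomials of this form differ on
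$\Omega$ by a factor of at least $\la^{1/\Delta^2}$. For large $\la_0$,
continuity and connectedness force the same monomial to occur at every
point. \qed

\medskip
For $\la\ge1$, define
\[
\Pc(\la,\theta)=\{P:0\le P\le I,\ F^\theta(P)+\la P\ge0\},\qquad
\Gamma(\la,\theta)=\max_{P\in\Pc(\la,\theta)}\det P.
\]
The set $\Pc(\la,\theta)$ is compact and convex, increases with $\la$,
and contains $c_0\eta I$. Therefore
\begin{equation}\label{crude}
(c_0\eta)^{mn}\le\Gamma(\la,\theta)\le1 .
\end{equation}
By Lemma \ref{lem:tame}, $\Gamma$ is comparable to a monomial on some
$\Omega(\la_0,M_0)$. Fix $\la_0$ and $M_0$, and let $q_0$ be the
exponent of $\la$. Then
\begin{equation}\label{vol0}
\Gamma(\la,\theta)\le K\la^{q_0}\Gamma(\la_0,\theta),\qquad
(\la,\theta)\in\Omega(\la_0,M_0).
\end{equation}
Since $\log\det$ is strictly concave, the determinant has a unique
maximizer on $\Pc(\la_0,\theta)$. Let $R_\theta$ be its positive square
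root. It is semialgebraic in $\theta$, and $0<R_\theta\le I$. We work
with
\[
X^\theta(t)=R_\theta^{-1}P^\theta(t)R_\theta^{-1}.
\]
By \eqref{scale}, Lemma \ref{lem:ver} applies to
$e^{-\la_0t}R_\theta^2$. Hence, for every $\theta$,
\begin{equation}\label{low}
X^\theta(t)\ge e^{-\la_0t}I.
\end{equation}

\medskip
Step (ii): Convergence of the Riccati inequality. Call a set
$\Kc\subset\Sy\times\Sy$ a \emph{lower set} if it is closed and convex,
contains $(0,0)$, and contains $(X,Y_1)$ whenever it contains $(X,Y)$
and $Y_1\le Y$. An example is
\[
\Cc_\theta=\{(X,Y):X\ge0,\ R_\theta YR_\theta\le
F^\theta(R_\theta XR_\theta)\}.
\]
If $X(\cdot)$ is Lipschitz, $(X,\dot X)\in\Cc_\theta$ a.e., and $b\ge1$,
then Lemma \ref{lem:ver}, applied to $R_\theta XR_\theta/b$, shows that
\begin{equation}\label{comp}
R_\theta X(0)R_\theta\le bI\quad\hbox{implies}\quad
X(t)\le bX^\theta(t).
\end{equation}

Let $\rho_\theta(z)={\rm dist}(z,\Cc_\theta)\le|z|$. Both $R_\theta$ and
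$\rho_\theta(z)$ are bounded semialgebraic functions of $\theta$, so the
iterated limits
\[
R_0=\lim_{\e\to0}\lim_{\eta\to0}R_\theta,\qquad
\rho_0(z)=\lim_{\e\to0}\lim_{\eta\to0}\rho_\theta(z)
\]
exist. Distance functions are $1$-Lipschitz, so each limit is locally
uniform in $z$. It follows that $\rho_0$ is the distance to its zero set
$\Cc_0$. Each $\rho_\theta$ is convex, vanishes at the origin, and is
nondecreasing in $Y$. Thus $\Cc_0$ is a semialgebraic lower set.

The semialgebraic function
\[
f(\la,\theta)=|R_\theta-R_0|+\max_{|z|\le\la}|\rho_\theta(z)-\rho_0(z)|
\]
has iterated limit zero for each $\la$. In Lemma \ref{lem:tame} we
therefore have $f\equiv0$, or $r>0$, or $r=0$ and $p>0$. In each case we
can fix $M\ge M_0$ and $\la_1\ge\la_0$ such that
\begin{equation}\label{haus}
f(\la,\theta)\le\la^{-8}\quad\hbox{on }\Omega(\la_1,M).
\end{equation}

\medskip
Step (iii): A priori bounds. Put $q=\max(q_0,mnMM_0)$.

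\begin{lem}\label{lem:speed}
For $\theta=(\e,\e^M)$ and $0<t\le T+1$,
\[
\omega^\theta(t)\le Kt^{-2},\qquad
|X^\theta(t)|+|\dot X^\theta(t)|\le Kt^{-2q-2}.
\]
\end{lem}

\para{Proof.} We first note that
\begin{equation}\label{vol}
\Gamma(\la,\theta)\le K\la^q\det R_\theta^2\quad
\hbox{for all }\la\ge\la_0 .
\end{equation}
If $\e\le\la^{-M_0}$, this follows from \eqref{vol0}. Otherwise
$\eta>\la^{-MM_0}$, and it follows from \eqref{crude}.

Write $X=X^\theta$, $P=P^\theta$, and
$v(t)=\max(\omega^\theta(t),\la_0)$. By \eqref{scale} and Lemma
\ref{lem:basic}, $e^{-\kappa t}P(t)$ lies in $\Pc(v(t),\theta)$. So does
$R_\theta^2$, and hence so does their midpoint. Now \eqref{vol} gives
$\det(I+e^{-\kappa t}X(t))\le Kv(t)^q$. Consequently,
\begin{equation}\label{up}
|X(t)|+\det X(t)\le Kv(t)^q .
\end{equation}
All eigenvalues of $P^{-1}\dot P$ are at most $\kappa$, and the smallest
is $-\omega^\theta$ whenever $\omega^\theta>0$. Thus
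\[
\frac d{dt}\log\det X={\rm tr}(P^{-1}\dot P)\le K-v .
\]
Integrate over $[t/2,t]$. Since $v$ is nonincreasing, \eqref{low} and
\eqref{up} yield
\[
\frac t2\,v(t)\le K+q\log v(t/2)\le K\sqrt{v(t/2)} .
\]
The number $S=\sup_{0<t\le T+1}t^2v(t)$ is finite because $v\le v(0)$.
Multiplying the last inequality by $2t$ gives $S\le K\sqrt S$, so
$S\le K$. The other bounds follow from \eqref{up} and
$-vX\le\dot X\le\kappa X$. \qed

\medskip
Step (iv): Correction of approximate solutions.

\begin{lem}\label{lem:tr}
Let $\Kc$ be a lower set, $\la\ge2$, and $0<t\le T$. Let $X$ be
Lipschitz on $[0,t]$, and suppose that almost everywhere
\[
X\ge\la^{-1}I,\qquad|(X,\dot X)|\le\la,\qquad
{\rm dist}((X,\dot X),\Kc)\le2\la^{-8}.
\]
Then there is a Lipschitz function $Z$ with $(Z,\dot Z)\in\Kc$ a.e.\ and
$|Z-X|\le K/\la$ on $[0,t]$. The constant does not depend on $\Kc$.
\end{lem}

\para{Proof.} Let $(X_1(s),Y_1(s))$ be the point of $\Kc$ nearest to
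$(X(s),\dot X(s))$. Put $h=t\la^{-4}$ and $\gamma=1-\la^{-4}$. For
$s\in[0,t]$, the interval $I_s=[\gamma s,\gamma s+h]$ contains $s$ and
lies in $[0,t]$. Let $(U(s),V(s))\in\Kc$ be the average of $(X_1,Y_1)$
over $I_s$. Then $U$ is Lipschitz, $U\ge I/(2\la)$, and
$|U-X|\le K\la^{-3}$. Almost everywhere,
\[
\dot U(s)=\frac\gamma h\big(X_1(\gamma s+h)-X_1(\gamma s)\big).
\]
This differs from $\gamma$ times the average of $\dot X$ over $I_s$ by
at most $4\la^{-8}/h$. Therefore
\[
|\dot U-V|\le4\la^{-4}/t+\la^{-3}+2\la^{-8}\le K\la^{-3}/t .
\]
Hence $\dot U\le V+\beta U$ with $\beta=K\la^{-2}/t$. Set
$Z(s)=e^{-\beta s}U(s)$. Then $(Z,e^{-\beta s}V)\in\Kc$ and
$\dot Z\le e^{-\beta s}V$, so $(Z,\dot Z)\in\Kc$. Finally,
$|Z-U|\le\beta t|U|\le K/\la$. \qed

\medskip
Step (v): Comparison of two parameters. Let $\la$ be large and put
$\tau=\la^{-1/(2q+3)}$. Take
\[
\theta=(\e,\e^M),\qquad\theta_1=(\e_1,\eta_1),\qquad
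\e,\e_1\le\la^{-M},\qquad0<\eta_1\le\e_1^M .
\]
By Lemma \ref{lem:speed}, the path $X^\theta(\tau+\cdot)$ and its
derivative are bounded on $[0,t]$ by $K\tau^{-2q-2}=K\tau\la$. In view
of \eqref{low} and \eqref{haus}, Lemma \ref{lem:tr} applies to this path
with $\Kc=\Cc_{\theta_1}$. Since $|R_\theta-R_{\theta_1}|\le2\la^{-8}$,
the resulting function $Z$ satisfies
\[
|Z(s)-X^\theta(\tau+s)|+
|R_{\theta_1}Z(s)R_{\theta_1}-P^\theta(\tau+s)|\le K/\la\le K\tau .
\]
In particular, $R_{\theta_1}Z(0)R_{\theta_1}\le(1+K\tau)I$, because
$P^\theta(\tau)\le e^{\kappa\tau}I$. Now \eqref{comp} gives
$Z(t)\le(1+K\tau)X^{\theta_1}(t)$. Using \eqref{low} and the bound
$P^{\theta_1}(t)\le e^{\kappa t}I$, we obtain
\[
X^\theta(t+\tau)\le(1+K\tau)X^{\theta_1}(t),\qquad
P^\theta(t+\tau)\le P^{\theta_1}(t)+K\tau I .
\]
The bound on $\omega^\theta$ removes the time shift:
\begin{equation}\label{key}
X^\theta(t)\le e^{K\tau/t^2}X^{\theta_1}(t),\qquad
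P^\theta(t)\le P^{\theta_1}(t)+K\tau t^{-2}I .
\end{equation}

First take $\eta_1=\e_1^M$, so that $\theta$ and $\theta_1$ can be
interchanged. As $\e\to0$ with $\theta=(\e,\e^M)$, it follows that
$X^\theta$ converges locally uniformly on $(0,\infty)$. By \eqref{low}
and Lemma \ref{lem:speed}, the limit $\lbar X$ is positive definite and
locally Lipschitz. Put
\[
\lbar P=R_0\lbar XR_0,\qquad a=\frac1{M(2q+3)} .
\]
Choose $\la=\e^{-1/M}$, so that $\tau=\e^a$. Letting $\e_1\to0$ gives
$|P^\theta(t)-\lbar P(t)|\le K\e^at^{-2}$.

Next take $\e_1=\e$ in \eqref{key} and let $\eta_1\to0$. This is allowed
because no speed bound was used for $\theta_1$. We obtain
\[
P^\e(t)\le P^\theta(t)\le P^\e(t)+K\e^at^{-2}I .
\]
This proves (a). It also proves (b), since
$J^\e(t,x,i,u^\theta)\le P^\theta_i(t)[x]$.

For (c), take $u=0$ in \eqref{F} and use $\dot P^\theta\ge-Kt^{-2}I$.
This gives $\sum_j\wdt q_{ij}P^\theta_j(t)\ge-K\e t^{-2}I$. Hence
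$\sum_j\wdt q_{ij}\lbar P_j(t)[x]\ge0$ for all $i$ and $x$. By
irreducibility and the maximum principle, $\lbar P_i(t)[x]$ is constant
on each cluster.

For (d), note that the graphs of $\Gamma$ and $f$ are defined by
formulas in which the number of quantifier blocks is an absolute
constant. These formulas have $k=O(mn^2+d_1)$ variables and polynomials
of degree at most $\delta=O(mn)$. Quantifier elimination
\cite[Chapter 14]{BPR} describes the same sets by polynomials of degree
at most $\Delta=\delta^{k^{O(1)}}$. By Lemma \ref{lem:tame}, we can take
$q_0$, $M_0$, and $M$ to be at most $\Delta^{O(1)}$. This completes the
proof of the theorem. \qed

\medskip
We next identify the limit system. The matrix $R_0$ may be singular. In
that case $\lbar X$ records parts of $P^\theta$ that tend to zero but
can still influence the evolution of the cost.

\begin{thm}\label{thm:sys}
Under the assumptions of Theorem {\rm\ref{thm:main}}, we have
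$\lbar P=R_0\lbar XR_0$, and $\lbar X$ is the largest locally Lipschitz,
positive definite function $X:(0,\infty)\to\Sy$ such that
\begin{equation}\label{incl}
(X,\dot X)\in\Cc_0\ \hbox{ a.e.},\qquad
R_0X(s)R_0\le(1+o(1))I\ \hbox{ as }s\downarrow0 .
\end{equation}
Moreover, there is a semialgebraic map $\lbar F:\Sy\to\Sy$ such that
\begin{equation}\label{ode}
\frac d{dt}\lbar X(t)=\lbar F(\lbar X(t))\quad\hbox{for almost all }t>0 .
\end{equation}
\end{thm}

\para{Proof.} Throughout, $\theta=(\e,\e^M)$. The average of
$(X^\theta,\dot X^\theta)$ over a compact interval in $(0,\infty)$ lies
in $\Cc_\theta$. Let $\e\to0$, use \eqref{haus}, and shrink the
interval. Together with $\lbar P(s)\le e^{\kappa s}I$, this shows that
$\lbar X$ satisfies \eqref{incl}.

Let $X$ be another solution and fix $s,t>0$. For large $\la$ and
$\e=\la^{-M}$, Lemma \ref{lem:tr} applies to $X(s+\cdot)$ with
$\Kc=\Cc_\theta$. Use \eqref{comp} and let $\la\to\infty$. This gives
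$X(s+t)\le b(s)\lbar X(t)$, where $b(s)\to1$ as $s\downarrow0$. Hence
$X\le\lbar X$.

To prove \eqref{ode}, define
\[
\mathcal S_h(Z)=\{X:(X,(X-Z)/h)\in\Cc_0\},\qquad h>0 .
\]
Fix a time $t$ at which $\lbar X$ has a derivative $V$ with
$(\lbar X(t),V)\in\Cc_0$. Let $h$ be so small that
$Z_h=\lbar X(t)-hV>0$. Then $\lbar X(t)\in\mathcal S_h(Z_h)$. We claim
that it is the largest element.

Suppose instead that $X\in\mathcal S_h(Z_h)$ and $X\not\le\lbar X(t)$.
Put $Y=(X-Z_h)/h$, and choose $(X^*,Y^*)\in\Cc_\theta$ converging to
$(X,Y)$ as $\e\to0$. For $s$ near $t$, let
\[
\gamma(s)=\min_{i,\,|y|=1}\frac{\lbar X_i(s)[y]}{X_i[y]},\qquad
\gamma^\theta(s)=\min_{i,\,|y|=1}\frac{X^\theta_i(s)[y]}{X^*_i[y]},
\]
where a quotient with zero denominator is $+\infty$. Then
$\gamma^\theta\to\gamma$ uniformly near $t$, and $0<\gamma(t)<1$. Thus
$\gamma^\theta(s)(X^*,Y^*)\in\Cc_\theta$ for small $\e$ and $s$ near
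$t$. At any minimizer $(i,y)$ for $\gamma^\theta(s)$, \eqref{contact}
gives $\dot X^\theta_i(s)[y]\ge\gamma^\theta(s)Y^*_i[y]$.

The right derivative of each minimum is the least derivative among its
minimizers. As $\e\to0$ and $s\to t$, the minimizers for
$\gamma^\theta(s)$ accumulate in the compact set $\mathcal E$ of
minimizers for $\gamma(t)$. Integrate the derivative of $\gamma^\theta$
over $[t,s]$, let $\e\to0$, and then let $s\downarrow t$. We find
\[
\min_{\mathcal E}\frac{V_i[y]}{X_i[y]}=\dot\gamma(t+)\ge
\min_{\mathcal E}\frac{\gamma(t)Y_i[y]}{X_i[y]} .
\]
On $\mathcal E$, however,
$h\gamma(t)Y_i[y]=hV_i[y]+(1-\gamma(t))(Z_h)_i[y]>hV_i[y]$. This
contradiction proves the claim.

Because $\Cc_0$ is a lower set, $\mathcal S_h(Z)$ increases with $Z$,
and $b\,\mathcal S_h(Z)\subset\mathcal S_h(bZ)$ for $0\le b\le1$. We
have $bZ_h\le\lbar X(t-h)\le Z_h/b$ for some $b=1-o(h)\le1$. By the
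claim, $\mathcal S_h(\lbar X(t-h))$ contains $b\lbar X(t)$, and all its
elements lie between $0$ and $\lbar X(t)/b$.

Let $j_h(Z)$ be an element of maximal trace in $\mathcal S_h(Z)$, chosen
semialgebraically in $(h,Z)$, and let it be zero if there is none. Then
$j_h(\lbar X(t-h))=\lbar X(t)+o(h)$. With $g_h(Z)=(j_h(Z)-Z)/h$, this
says that $g_h(\lbar X(t-h))\to d\lbar X(t)/dt$ for almost all $t$.
Translation is continuous in measure, so $g_h(\lbar X)\to d\lbar X/dt$
locally in measure. The convergence then holds a.e.\ along a sequence
$h\to0$. For each $Z$, the entries of $g_h(Z)$ are semialgebraic in $h$
and have limits in $[-\infty,\infty]$. Define $\lbar F(Z)$ to be the
limit when it is finite, and zero otherwise. Then \eqref{ode} holds.
\qed

\begin{rem}\label{rem:gen}{\rm
The form \eqref{gen} was used only in parts (c) and (d) of Theorem
\ref{thm:main}. Parts (a) and (b) and Theorem \ref{thm:sys} hold, with
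the same proofs, for every generator $Q^\e$ that is semialgebraic in
$\e$. This includes transient states and generators
$\sum_{k=0}^r\e^{-k}Q_k$. The coefficients in \eqref{dyn} and the forms
$W_i\ge0$ may also be bounded semialgebraic functions of $\e$.}
\end{rem}

\begin{rem}{\rm
Fix $t>0$ and the initial mode. By Section \ref{sec:form}, the quadratic
form $v^\e(x,\zeta)=\inf E|x(t)-\zeta|^2$ converges at a power rate to a
form $\lbar v$. By convex duality, the infimum of the variance at mean
$z$ is $\sup_\zeta\{v^\e(x,\zeta)-|z-\zeta|^2\}$. If
$\lbar v(0,\zeta)<|\zeta|^2$ for all $\zeta\ne0$, the expression in
braces is uniformly strictly concave for small $\e$. The mean-variance
frontier then converges at the same rate, uniformly for bounded
$(x,z)$.}
\end{rem}

\section{Complexity of the Limit and Examples}\label{sec:ex}

By Theorem \ref{thm:main}(c), the limit cost consists of only $l$
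matrices. This section shows that they need not satisfy a small closed
system, and that they may be approached very slowly.

We begin with a verification lemma. Call a coordinate $x_r$ \emph{free}
in mode $i$ if $dx_r=u_r\,ds$ in that mode and $u_r$ appears nowhere
else in the dynamics or the cost of that mode.

\begin{lem}\label{lem:free}
Fix $\e$. Suppose that $P(\cdot)$ is $C^1$, that $P_i(t)[x]$ does not
involve the free coordinates of mode $i$, and that $P_i(0)[x]$ is the
sum of squares of the other coordinates. Suppose also that
\[
\dot P_i[x]=\min\Hc^\e_i(P)[x,u],
\]
where the minimum is over $u$ and the free coordinates, and is attained
at linear functions of the other coordinates with $C^1$ coefficients.
Then $P^\e(t)=P(t)$ for $t>0$.
\end{lem}

\para{Proof.} Lemma \ref{lem:ver} gives $P\le P^\e$. For the reverse
inequality, let $y$ collect the coordinates that are not free in the
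current mode. Let $e$ be the deviation of the free coordinates from
their minimizing values. Drive the free coordinates with the control
$-ge$, and give the other controls their minimizing values.

In this proof $K$ may depend on $\e$, but not on the gain $g$. The maps
between $x$ and $(y,e)$ are bounded, and so are the jump rates. It\^o's
formula gives
\[
\frac d{ds}E|y|^2\le KE(|y|^2+|e|^2),\qquad
\frac d{ds}E|e|^2\le-2gE|e|^2+KE(|y|^2+|e|^2).
\]
Thus $E|x|^2$ is bounded and $E\int|e|^2ds=O(1/g)$. Along the closed
loop, $\Hc^\e_i(P)[x,u]-\dot P_i[x]\le K|e|^2$. Hence the running cost
on $[0,t-h]$ plus $EP_{\al(t-h)}(h)[x(t-h)]$ is at most
$P_i(t)[x]+O(1/g)$.

On $[t-h,t]$, steer the free coordinates to zero with the same gain, and
set the other controls to zero. The same differential inequalities hold.
The total cost is at most $P_i(t)[x]+O(h+1/g+e^{-gh})$. Let $g\to\infty$
and then $h\to0$. \qed

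\medskip
Both examples have $\wdh Q=0$ and a single cluster of $m=2N+1$ modes.
There is a hub, labeled $0$, and there are $N$ pairs $\{a_j,b_j\}$.
Under $\wdt Q$, the chain switches within a pair at rate $1$ and leaves
the pair at rate $3$. We denote the stationary distribution by $\mu$.
The coordinate $x_0$ is constant and serves as a set point.

The mechanism is as follows. Inside a pair, the controller avoids a
running cost by doubling the state at each switch. This multiplies its
square by $4$, while the probability of one more switch inside the pair
is $1/4$. The second moment carried by rare long visits to a pair is
therefore conserved on the fast scale.

\subsection{Size of the Limit System}

\begin{thm}\label{thm:size}
For every $N\ge1$ there is a problem \eqref{gen}--\eqref{cost} with
$n=4$, $l=1$, and $m=2N+1$ that has the following property. Suppose that
on some interval $\lbar P(t)=H(y(t))$, where $y(t)\in\rr^k$ is locally
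Lipschitz, $\dot y=g(y)$ a.e., and $g$ and $H$ are semialgebraic. Then
$k\ge N$.
\end{thm}

In particular, there is no aggregated Riccati system that represents all
these limits and whose size depends only on $n$ and $l$.

\para{Proof.} Step (i): The model. Let the hub jump to each $a_j$ at
rate $1$, and let every exit from a pair lead to the hub. Choose
$\beta_1,\ldots,\beta_N>0$ linearly independent over the rationals. The
state is $(x_0,x_1,x_2,x_3)$. At the hub, $x_1,x_2,x_3$ are free and
$W_0=(x_1-x_0)^2$. In mode $a_j$,
\begin{gather*}
dx_1=u_1\,ds,\qquad dx_2=\tfrac12\beta_jx_2\,ds+u_1\,dw,\qquad
dx_3=u_3\,ds,\\
W_{a_j}=x_1^2+(x_3-2x_2)^2 .
\end{gather*}
Mode $b_j$ is obtained by interchanging the indices $2$ and $3$. We look
for the value in the form
\[
P_0[x]=c_{(0)}x_0^2,\qquad
P_{a_j}[x]=c_{(a_j)}x_0^2+\e f_jx_1^2+\e^2p_jx_2^2,
\]
with $x_3$ in place of $x_2$ for $b_j$. In mode $a_j$, the terms of
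$\Hc^\e$ that do not contain $x_0$ are
\[
2\e f_jx_1u_1+\e^2p_ju_1^2+(1-3f_j)x_1^2
+(x_3-2x_2)^2+\e p_jx_3^2+(\e^2\beta_j-4\e)p_jx_2^2 .
\]
The minimizers are $u_1=-f_jx_1/(\e p_j)$ and $x_3=2x_2/(1+\e p_j)$. At
the hub they are $x_1=x_0/(1+f)$ and $x_2=x_3=0$, where $f=\sum_jf_j$.
With $r_j=1/p_j$, the conditions of Lemma \ref{lem:free} become
\begin{align}
\dot r_j&=\frac{4r_j}{r_j+\e}-\beta_jr_j,& r_j(0)&=\e^2,\label{r}\\
\e\dot f_j&=1-3f_j-r_jf_j^2,& f_j(0)&=1/\e,\label{f}\\
\dot c_{(i)}&=\frac1\e\sum_k\wdt q_{ik}c_{(k)}+I_{\{i=0\}}\frac f{1+f},
& c_{(i)}(0)&=1.\label{c}
\end{align}
These equations have positive global solutions, so they give $P^\e$
exactly.

\medskip
Step (ii): The limit. While $r_j\le\sqrt\e$, \eqref{r} gives
$\dot r_j\ge(2/\sqrt\e-\beta_j)r_j$. So $r_j$ reaches $\sqrt\e$ within a
time $O(\sqrt\e\log(1/\e))$ and then stays above it. From then on,
$\dot r_j=4-\beta_jr_j+O(\sqrt\e)$. Hence, uniformly on $[0,T]$,
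\[
r_j(t)\to\lbar r_j(t)=4(1-e^{-\beta_jt})/\beta_j .
\]
Let $\varphi(r)=2/(3+\sqrt{9+4r})$, the positive root of
$1-3\varphi-r\varphi^2=0$. By \eqref{f}, the difference
$e_j=f_j-\varphi(\lbar r_j)$ satisfies
\[
\e\dot e_j=-\big(3+r_j(f_j+\varphi(\lbar r_j))\big)e_j+o(1),
\]
uniformly on $[0,T]$. Thus $e_j(t)\to0$ for $t>0$. Average \eqref{c}
with respect to $\mu$ and use bounded convergence. The coefficient
$\lbar c(t)$ of $x_0^2$ in $\lbar P_i(t)$ then satisfies
\[
\frac{d\lbar c}{dt}=\mu_0\frac{\lbar f}{1+\lbar f},\qquad
\lbar f(t)=\sum_{j=1}^N\varphi(\lbar r_j(t)).
\]

\medskip
Step (iii): The derivatives $\lbar c^{(1)},\ldots,\lbar c^{(N)}$ are
algebraically independent. We have
$\lbar c^{(1)}(t)=\Psi(e^{-\beta_1t},\ldots,e^{-\beta_Nt})$, where
$\Psi(\xi)$ is analytic near $[0,1]^N$. Since $d\varphi/dr<0$, every
$\partial_j\Psi(0)$ is nonzero. Differentiation in $t$ corresponds to
the operator $\mathcal D=-\sum_j\beta_j\xi_j\partial_j$. The map
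\[
\Xi=(\Psi,\mathcal D\Psi,\ldots,\mathcal D^{N-1}\Psi)
\]
has Jacobian matrix $\big((-\beta_j)^{i-1}\partial_j\Psi(0)\big)_{i,j}$
at the origin. This is a Vandermonde matrix times an invertible diagonal
matrix, so it is nonsingular.

Suppose that a polynomial $\Phi$ satisfies
$\Phi(\lbar c^{(1)},\ldots,\lbar c^{(N)})=0$ on an interval. By
analyticity this holds for all $t>0$. Expand $\Phi\circ\Xi$ in a power
series at the origin and substitute $\xi_j=e^{-\beta_jt}$. Distinct
monomials give distinct exponential rates. If some coefficient were
nonzero, the slowest such term would dominate as $t\to\infty$. Hence
$\Phi\circ\Xi$ vanishes near the origin. The image of this neighborhood
contains an open set, so $\Phi=0$.

\medskip
Step (iv): Conclusion. Let $y$, $g$, and $H$ be as in the statement. We
show by induction that $\lbar c^{(j)}(t)=H_j(y(t))$ a.e.\ for some
semialgebraic $H_j$. This holds for $j=0$. Given $H_j$, partition
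$\rr^k$ into finitely many semialgebraic $C^1$ manifolds on which $H_j$
is $C^1$. Almost every $t$ is a limit of other times at which the
identity holds and $y$ lies in the same manifold as $y(t)$. If also
$\dot y(t)=g(y(t))$, then $g(y(t))$ is tangent to that manifold, and
$\lbar c^{(j+1)}(t)$ is the derivative of $H_j$ along it. This
derivative, extended by zero where $g$ is not tangent, defines
$H_{j+1}$.

The image of $(H_1,\ldots,H_N)$ is a semialgebraic set of dimension at
most $k$. If $k<N$, it lies in the zero set of a nonzero polynomial,
which contradicts Step (iii). \qed

\subsection{Rate of Convergence}

\begin{thm}\label{thm:rate}
For every $N\ge1$ there is a problem \eqref{gen}--\eqref{cost} with
$n=3$, $l=1$, $m=2N+1$, and no Brownian term such that, for every $t>0$,
\[
\liminf_{\e\to0}\ \e^{-2^{1-N}}|P^\e(t)-\lbar P(t)|>0 .
\]
\end{thm}

\para{Proof.} Now arrange the pairs in series. The hub jumps to $a_N$ at
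rate $1$. The exits, of rate $3$, are $a_j\to a_{j-1}$ and
$b_j\to b_{j-1}$ for $j\ge2$, and $a_1,b_1\to0$. The state is
$(x_0,x_2,x_3)$. At the hub, $x_2$ and $x_3$ are free and
$W_0=(x_2-x_0)^2$. In mode $a_j$, $x_2$ is constant, $x_3$ is free, and
$W_{a_j}=(x_3-2x_2)^2$. Mode $b_j$ is again obtained by interchanging
$2$ and $3$.

Lemma \ref{lem:free} applies with $P_0[x]=c_{(0)}x_0^2$ and
$P_{a_j}[x]=c_{(a_j)}x_0^2+\e z_jx_2^2$, and likewise for $b_j$. Here
\begin{equation}\label{z}
\e\dot z_j=3z_{j-1}-\frac{4z_j^2}{1+z_j},\qquad z_j(0)=1/\e,\qquad
j=1,\ldots,N,
\end{equation}
with $z_0\equiv0$, and \eqref{c} holds with $z_N$ in place of $f$.
Therefore
\begin{equation}\label{avg}
\sum_i\mu_ic_{(i)}(t)=1+\mu_0\int_0^t\frac{z_N}{1+z_N}\,ds,\qquad
\mu_0=\frac3{N+3}.
\end{equation}

Let $\e\le1/3$. The maximum principle gives $0<z_j\le1/\e$ for $j\ge1$.
We show by induction that $z_j\to0$ locally uniformly on $(0,\infty)$.
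Fix $\sigma>0$ and $s_0>0$. For small $\e$, the induction hypothesis
gives $3z_{j-1}\le2\sigma^2/(1+\sigma)$ on $[s_0,T]$. On this interval,
$\e\dot z_j\le-2\sigma z_j/(1+\sigma)$ whenever $z_j\ge\sigma$. So $z_j$
falls below $\sigma$ within a time $O(\e\log(1/\e))$ and stays there.
This completes the induction, and \eqref{avg} converges to $1$.

On the other hand, $\e\dot z_1\ge-4z_1^2$. Hence
$z_1\ge y_1=\e/(1+4t)$ on $[0,t]$. Put $y_j=\sqrt{3y_{j-1}/4}$ for
$j\ge2$. If $z_{j-1}\ge y_{j-1}$, the right-hand side of \eqref{z} is
positive at $z_j=y_j$, so $z_j\ge y_j$. By induction,
\begin{equation}\label{zN}
z_N\ge\frac34\Big(\frac{4\e}{3(1+4t)}\Big)^{2^{1-N}}\quad\hbox{on }[0,t].
\end{equation}
Substitution in \eqref{avg} proves the theorem. \qed

\medskip
For a numerical illustration, take $m=21$, $t=1$, the initial state
$(1,0,0)$, and a stationary initial mode. The limit cost is $1$. At
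$\e=10^{-100}$, \eqref{zN} gives $z_N>0.47$, and \eqref{avg} shows that
the optimal cost still exceeds $1.07$.

\section{Further Remarks}\label{sec:fur}

For time-invariant LQ problems with a nonnegative running weight and a
positive definite terminal weight, fast switching always leads to a
limit cost and to a finite limit system. It does not always reduce
complexity. In the worst case the limit system grows linearly with the
number of modes, and the exponent of convergence is exponentially small
in that number. Thus some assumption, such as the non-degeneracy in
\cite{YYWZ1,YYWZ2}, is needed for aggregation to work.

The results extend to certain indefinite running weights. Suppose that a
symmetric matrix $S$, common to all modes, satisfies $G-S>0$ and
$\Hc^\e_i(S)\ge0$ for all $i$. By It\^o's formula, subtracting $S[x]$
from the cost gives a problem of the type treated here.

Several questions remain open. The proofs do not cover semidefinite
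terminal weights or time-dependent coefficients. The feedback in Theorem
\ref{thm:main}(b) uses all $m$ regularized Riccati equations, and it
would be useful to construct one directly from \eqref{ode}. Finally,
both examples rely on an exact balance between growth and exit rates. We
do not know whether a limit system of size independent of $m$ exists
whenever all balances of this kind are excluded.

\begin{thebibliography}{99}

\bibitem{AMZ} M. Ait Rami, J.B. Moore, and X.Y. Zhou, Indefinite
stochastic linear quadratic control and generalized differential Riccati
equation, {\it SIAM J. Control Optim.}, 40 (2001), 1296--1311.

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, {\it Algorithms in
Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of
stochastic games, {\it Math. Oper. Res.}, 1 (1976), 197--208.

\bibitem{BGV} J. Bolte, S. Gaubert, and G. Vigeral, Definable zero-sum
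stochastic games, {\it Math. Oper. Res.}, 40 (2015), 171--191.

\bibitem{CL} M.G. Crandall and T.M. Liggett, Generation of semi-groups
of nonlinear transformations on general Banach spaces, {\it Amer. J.
Math.}, 93 (1971), 265--298.

\bibitem{GQ} S. Gaubert and Z. Qu, The contraction rate in Thompson's
part metric of order-preserving flows on a cone: application to
generalized Riccati equations, {\it J. Differential Equations}, 256
(2014), 2902--2948.

\bibitem{JO} A. Jameson and R.E. O'Malley, Cheap control of the
time-invariant regulator, {\it Appl. Math. Optim.}, 1 (1975), 337--354.

\bibitem{LYZ} Y. Liu, G. Yin, and X.Y. Zhou, Near-optimal controls of
random-switching LQ problems with indefinite control weight costs, {\it
Automatica}, 41 (2005), 1063--1070.

\bibitem{Mark} H. Markowitz, Portfolio selection, {\it J. Finance}, 7
(1952), 77--91.

\bibitem{SA} H.A. Simon and A. Ando, Aggregation of variables in dynamic
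systems, {\it Econometrica}, 29 (1961), 111--138.

\bibitem{Sturm} J.F. Sturm, Error bounds for linear matrix inequalities,
{\it SIAM J. Optim.}, 10 (2000), 1228--1248.

\bibitem{WLX} J. Wen, X. Li, and J. Xiong, Weak closed-loop solvability
of stochastic linear quadratic optimal control problems of Markovian
regime switching system, arXiv:1904.01442.

\bibitem{YYWZ1} Z. Yang, G. Yin, L.Y. Wang, and H. Zhang, A
mean-variance control framework for platoon control problems: weak
convergence results and applications on reduction of complexity,
arXiv:1401.5058.

\bibitem{YYWZ2} Z. Yang, G. Yin, L.Y. Wang, and H. Zhang, Near-optimal
mean-variance controls under two-time-scale formulations and
applications, arXiv:1401.4476.

\bibitem{YY} G. Yin and J. Yong, A weak convergence approach to hybrid
LQG problems with indefinite control weights, {\it J. Appl. Math.
Stochastic Anal.}, 15 (2002), 1--21.

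\bibitem{ZYM} F. Zhang, Z. Yang, and Q. Meng, Degenerate stochastic
linear-quadratic control and backward stochastic Riccati equations with
compensating measures, arXiv:2612.01354.

\bibitem{ZhangY} Q. Zhang and G. Yin, On nearly optimal controls of
hybrid LQG problems, {\it IEEE Trans. Automat. Control}, 44 (1999),
2271--2282.

\bibitem{ZLX} X. Zhang, X. Li, and J. Xiong, Open-loop and closed-loop
solvabilities for stochastic linear quadratic optimal control problems
of Markovian regime switching system, {\it ESAIM Control Optim. Calc.
Var.}, 27 (2021), Paper 69.

\bibitem{ZhouL} X.Y. Zhou and D. Li, Continuous-time mean-variance
portfolio selection: a stochastic LQ framework, {\it Appl. Math.
Optim.}, 42 (2000), 19--33.

\bibitem{ZhouY} X.Y. Zhou and G. Yin, Markowitz's mean-variance
portfolio selection with regime switching: a continuous-time model, {\it
SIAM J. Control Optim.}, 42 (2003), 1466--1482.

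\end{thebibliography}

\end{document}
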